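# Root-$n$ inference in high-dimensional regression with a sparse design covariance: minimax rates and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for one coefficient of a linear regression with $p\ge n$. The unknown design covariance has at most $b$ non-zero entries per row and condition number at most $\kappa$. We show that root-$n$ inference needs no sparsity of the coefficients or of the inverse covariance, and we find where it stops being possible. For coefficients in the unit ball and $n^{1+\eta}\le p\le n^{O(1)}$, intervals of length $O(n^{-1/2})$ exist if and only if
$$b=O\Big((\log n)^{-1/4}\exp\sqrt{\log(1/\rho)\,\log n}\Big),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Thus the optimal convergence factor of first-order optimization determines a statistical limit, which binds estimators of any computational cost. The threshold follows from upper and lower minimax bounds that cover every level of coefficient sparsity. Below the threshold, thresholded approximate Newton steps give asymptotically exact intervals for each coordinate. If the covariance is also diagonally dominant, the threshold rises to $\sqrt n/\log p$.

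## 1 Introduction

De-biased estimators give confidence intervals of length $n^{-1/2}$ in regression with more features than samples [ZZ14, GBRD14, JM14]. When the design covariance $\Sigma$ is unknown, the minimax theory rests on one of two vectors having $O(\sqrt n/\log p)$ non-zero entries. One is the coefficient vector $\theta^\star$ [CG17]. The other is a row of $\Sigma^{-1}$ [JM18, BFZ22].

Li, Kyrillidis, Liu and Caramanis [LKLC18] proposed to use sparsity of $\Sigma$ itself, meaning that each feature is correlated with few others. They de-bias with an approximate Newton step whose Hessian is a thresholded sample covariance. Their guarantee needs a diagonally dominant $\Sigma$. For an $s$-sparse $\theta^\star$, it also needs $n\gg s^3\log^2p$ in the worst case, which is more than the de-biased LASSO needs with no assumption on the sparsity of $\Sigma$. This leaves open whether a sparse covariance helps inference at all. The theory for sparse $\Sigma^{-1}$ gives no answer, since the inverse of a sparse matrix is usually dense.

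This paper answers the question. The results are listed below, and Section 4 compares them with earlier work.

- **Minimax rate.** Let $\bar s=\min\{s,n/\log p\}$. The error for one coefficient is at most of order
$$\frac1{\sqrt n}+\frac{\log p}{n}\min\Big\{\bar s,\ b\,\bar s^{\frac12-\frac{\log(1/\rho)}{\log b}}\Big\}.$$
We prove a matching lower bound when $p$ is polynomially larger than $\bar s\min\{\bar s,b^2\}$. The bounds agree up to constants, except in a window around $b=\sqrt s$, where they differ by at most $\sqrt{\log p}$ (Theorem 2).
- **Sharp threshold.** For dense $\theta^\star$, we determine up to a constant factor the largest $b$ that permits root-$n$ inference (Corollary 2). This needs only $p\ge n^{1+\eta}$. The usual sparse-prior arguments need $p$ to exceed the square of the support size.
- **Algorithm.** One procedure gives asymptotically exact intervals below this threshold. It does not use $s$, $b$ or $\kappa$, and it allows sub-Gaussian data and a misspecified linear model (Theorem 1, Corollary 1).
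- **Diagonal dominance.** In the model of [LKLC18], the minimax rate is $n^{-1/2}+\min\{s,b\}\log p/n$ (Theorem 3).

## 2 High dimensional linear regression with a sparse covariance

We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, with $n\le p\le n^{C_0}$. Define
$$\Sigma=\mathbb E[xx^\top],\qquad\theta^\star=\Sigma^{-1}\mathbb E[xy],\qquad\epsilon=y-x^\top\theta^\star .$$

- *Assumptions on $\theta^\star$:* $\|\theta^\star\|_2\le1$, and $\theta^\star$ has at most $s$ non-zero entries. The value $s=p$ is allowed.
- *Assumptions on $\Sigma$:* every row has at most $b$ non-zero entries, at unknown positions. All eigenvalues lie in $[1,\kappa]$, for a fixed $\kappa>1$.
- *Assumptions on tails:* $\epsilon$, and $v^\top x$ for every unit vector $v$, have sub-Gaussian norm at most $K$.

Throughout,
$$\lambda=\sqrt{\frac{\log p}n},\qquad \bar s=\min\{s,\lambda^{-2}\},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad a=\frac{\log(1/\rho)}{\log b}.$$
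Since $b$ is only an upper bound, we take $b\ge4/\rho^2$. We write $v(j)$ for a coordinate of $v$ and $\|\cdot\|_q$ for vector and induced matrix norms. Statements hold for all sufficiently large $n$. Implied constants may depend on fixed parameters such as $\kappa,K,C_0$, but not on $n,p,s,b$.

### 2.1 Statistical inference with thresholded approximate Newton steps

Let $f_i(\theta)=\frac12(x_i^\top\theta-y_i)^2$. Let $\mathbf S_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$, applied entrywise.

> **Algorithm 1.** Parameters: a fraction $\varphi\in(0,\frac13]$ and a large constant $C_1=C_1(K)$.
>
> 1. Set $T=\lceil\frac14\log_2n\rceil$. Split the sample into batches $I_0,I_1,\dots,I_T,I_*$. Their sizes are $n_0=\lfloor\varphi n\rfloor$, $n_t=\lfloor\varphi n2^{t-T-1}\rfloor$ for $1\le t\le T$, and the remainder $n_*$. Set $\tau_t=C_1\sqrt{\log p/n_t}$.
> 2. Set $\widehat S=\mathbf S_{\tau_0}\big(n_0^{-1}\sum_{i\in I_0}x_ix_i^\top\big)$. If $\widehat S\not\succeq I/2$, replace it by $I$.
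> 3. Set $\theta_0=0$. For $t=1,\dots,T$, set
> $$\theta_t=\mathbf S_{\tau_t}\Big(\theta_{t-1}-\widehat S^{-1}\frac1{n_t}\sum_{i\in I_t}\nabla f_i(\theta_{t-1})\Big).$$
> 4. For $i\in I_*$, set $g_i=-\widehat S^{-1}\nabla f_i(\theta_T)$. Return $\widehat\theta^{\rm d}=\theta_T+n_*^{-1}\sum_{i\in I_*}g_i$. For each $j$, also return the sample variance $\widehat V_j$ of the numbers $g_i(j)$.

As in [LKLC18], each column of $\widehat S$ is a thresholded difference of gradients. With high probability $\widehat S$ has at most $pb$ non-zero entries and is well conditioned. Conjugate gradients then solves each Newton system to polynomially small error in $O(pb\log n)$ operations.

**Theorem 1.** *There is a constant $c>0$ such that the following holds when $b\lambda\le c$. With probability at least $1-1/p$ over the batches $I_0,\dots,I_T$,*
$$\widehat\theta^{\rm d}-\theta^\star=Z+R.$$
*Given these batches, $Z$ is an average of $n_*$ i.i.d. centered vectors whose coordinates have sub-exponential norm $O(1)$, and $R$ is a fixed vector with*
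$$\|R\|_\infty\lesssim\lambda^2\,b\,\bar s^{1/2-a}.\tag{1}$$
*Suppose in addition that $\Sigma_{jj}-\sum_{l\ne j}|\Sigma_{jl}|\ge D$ for all $j$, with $D>0$ fixed. Then, with constants depending on $D$,*
$$\|R\|_\infty\lesssim\lambda^2\min\{s,b\}.\tag{2}$$

The product of the errors of $\widehat S$ and $\theta_T$ gives the bound $b\lambda\cdot\lambda\sqrt{\bar s}$. For dense $\theta^\star$ this always exceeds $n^{-1/2}$. The extra factor $\bar s^{-a}$ in (1) is what makes root-$n$ inference possible. It arises because thresholding leaves an error with small entries, while a row of $\Sigma^{-1}$ has only $O(\rho^k)$ of its norm outside a set of $b^k$ coordinates.

**Confidence intervals.** The variance of the stochastic Newton steps $g_i$ supplies the standard errors.

**Corollary 1.** *In Theorem 1, suppose that $\operatorname{Var}(y\mid x)$ is bounded below by a positive constant and that the applicable bound, (1) or (2), is $o(n^{-1/2})$. Then, uniformly over $j$ and over the distribution of the data,*
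$$\sqrt{n_*/\widehat V_j}\,\big(\widehat\theta^{\rm d}(j)-\theta^\star(j)\big)\Rightarrow\mathcal N(0,1),\qquad\widehat V_j=O_P(1).$$
*If also $s\lambda^2\to0$ and $b\lambda\to0$, then $\widehat V_j=(\Sigma^{-1}G\Sigma^{-1})_{jj}+o_P(1)$, where $G=\mathbb E[\epsilon^2xx^\top]$.*

In the last case the intervals have the classical sandwich length, up to the factor $(1-2\varphi)^{-1/2}$. The fraction $\varphi$ can be arbitrarily small.

## 3 Minimax rates

Let $\mathcal G(s,b)$ consist of the Gaussian models in Section 2: $x\sim\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\frac12\le\sigma\le1$. Define
$$\mathcal M(s,b)=\inf_{\widehat\theta}\ \sup_{\mathcal G(s,b)}\mathbb E\,|\widehat\theta(1)-\theta^\star(1)|,\qquad r=\lambda^2\min\{\bar s,\ b\,\bar s^{1/2-a}\}.$$

**Theorem 2.** *Fix $\eta\in(0,\frac12)$. Let $r'=r/\sqrt{\log p}$ if $sn^{-\eta}<b^2<\bar s\log p$, and let $r'=r$ otherwise. Then*
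$$\frac1{\sqrt n}+\min\Big\{r',\frac{p^{1/2-\eta}}n\Big\}\ \lesssim\ \mathcal M(s,b)\ \lesssim\ \frac1{\sqrt n}+r.\tag{3}$$
*The same bounds hold for the smallest worst-case expected length of an interval with 95% coverage over $\mathcal G(s,b)$.*

If $p^{1-3\eta}\ge\bar s\min\{\bar s,b^2\}$, the minimum in (3) equals $r'$. Outside the stated window we then have $\mathcal M(s,b)\asymp n^{-1/2}+r$.

The term involving $p$ cannot be removed: Appendix A.3 shows that $\mathcal M(s,b)\lesssim\sqrt p/n+(b\lambda)^2$ when $b\lambda\le c$. We do not determine the exact rate for small $p$, or the exact logarithm inside the window. Neither gap affects the next result.

**Corollary 2 (sharp threshold).** *Let $p\ge n^{1+\eta}$ for a fixed $\eta>0$, and put*
$$b_\star=(\log n)^{-1/4}\exp\sqrt{\log(1/\rho)\,\log n}.$$

1. *Let $s=p$. Then $\mathcal M(p,b)=O(n^{-1/2})$ if and only if $b=O(b_\star)$. The same holds for the length of confidence intervals. If $b=o(b_\star)$, Algorithm 1 gives asymptotically exact intervals.*
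2. *Let $s\asymp n^\alpha$ and $b\asymp n^\beta$, with $\alpha,\beta\in(0,1]$. The root-$n$ rate is attainable if $\alpha<\frac12$ or $\alpha+2\beta<1$. It is unattainable if $\alpha>\frac12$ and $\alpha+2\beta>1$.*

The lower bound uses a covariance supported on a tree, with the target coefficient at the root. On vectors that are constant on each level, this matrix acts as the tridiagonal matrix of first-order oracle lower bounds. Its inverse therefore carries a fraction of order $\rho^k$ of a signal from depth $k$ to the root. We join the leaves, through many weak correlations, to hidden features that are weakly correlated with $y$. These correlations cannot be detected, but together they shift the root coefficient.

**Diagonally dominant designs.** Let $\mathcal M_D(s,b)$ be the minimax risk over the members of $\mathcal G(s,b)$ that satisfy the dominance condition of Theorem 1.

**Theorem 3.** *Fix $D\in(0,1]$ and $\eta>0$. If $p\ge n^{1+\eta}$ and $b\lambda\le c$, then*
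$$\mathcal M_D(s,b)\asymp n^{-1/2}+\min\{s,b\}\frac{\log p}n.$$

For dense coefficients, diagonal dominance therefore raises the admissible row sparsity from $n^{o(1)}$ to $\sqrt n/\log p$.

## 4 Related work

**Minimax theory for one coefficient.** Cai and Guo [CG17] obtain the rate $n^{-1/2}+s\log p/n$ for unstructured $\Sigma$. Javanmard and Montanari [JM18] and Bellec and Zhang [BZ22] weaken the condition on $s$ when $\Sigma^{-1}$ is sparse. Bradic, Fan and Zhu [BFZ22] allow dense $\theta^\star$ and obtain $n^{-1/2}+s_\Omega\log p/n$, where $s_\Omega$ is the sparsity of a row of $\Sigma^{-1}$. The lower bounds of [CG17, BFZ22] assume sparsity at most $p^\gamma$ with $\gamma<\frac12$.

Over approximately sparse classes, Bradic et al. [BCNZ19] show that the root-$n$ rate requires an approximation index above $\frac12$, either for $\theta^\star$ or for the row of $\Sigma^{-1}$. Corollary 2 reaches that rate with neither property, by using the structure of $\Sigma$. Recent work on dense coefficients assumes sparse conditional neighborhoods [XCLL26], or studies $p$ proportional to $n$ [Lu26]. To our knowledge, no minimax rate for a coefficient under a sparse covariance was previously available.

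**Thresholded covariances.** Covariance thresholding is analyzed in [BL08, RLZ09], and is used for regression point estimates in [JD11, YLR14]. De-biasing with $\widehat S^{-1}$, and reading standard errors from stochastic Newton steps, are ideas of [LKLC18]. Algorithm 1 replaces their penalized point estimate by thresholded steps on fresh batches.

**Sparse linear systems.** Bounding the decay of an inverse by polynomial approximation is due to Demko, Moss and Smith [DMS84]. The tridiagonal worst case for first-order methods is classical [NY83, Nes04]. Andoni, Krauthgamer and Pogrow [AKP19] use locally tree-like matrices to show that one coordinate of a positive definite system can require far more queries than one of a diagonally dominant system. Theorems 2 and 3 give a statistical counterpart of that separation.

**Lower bound techniques.** Determinant formulas for Gaussian mixtures appear in [CZ12, CG17]. The prior for Theorem 3 is a variant of the one in [CG17]. The replication step in Appendix A.2 adapts the direct-sum argument of information complexity [BJKS04].

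## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

We use Bernstein's inequality in the following form. An average of $n_t\ge\log p$ independent centered variables of sub-exponential norm $O(K^2)$ exceeds $\tau_t$ in absolute value with probability at most $p^{-4}$, if $C_1$ is large. All batches are large enough, since $n_1\asymp n^{3/4}$.

**The Hessian estimate.** Apply this bound to the $p^2$ entries of the sample covariance. By Lemma 2, $\Delta=\widehat S-\Sigma$ is then supported within the support of $\Sigma$, and its entries are at most $2\tau_0$ in absolute value. As $\Delta$ is symmetric,
$$\|\Delta\|_q\le2b\tau_0\lesssim b\lambda,\qquad q\in\{1,2,\infty\}.\tag{4}$$
For small $c$, the replacement in step 2 does not occur, and $E=\widehat S^{-1}\Delta=I-\widehat S^{-1}\Sigma$ satisfies $\|E\|_2\le\frac14$.

**The iterates.** Let $\delta_t=\theta_t-\theta^\star$. The argument of $\mathbf S_{\tau_t}$ in step 3 equals $\theta^\star+E\delta_{t-1}+\xi_t$, where $\xi_t$ is centered given the earlier batches. If $\|\delta_{t-1}\|_2\le2$, Bernstein's inequality gives $\|\xi_t\|_\infty\le\tau_t$ except with probability $p^{-3}$.

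Put $h_t=\mathbf S_{\tau_t}(\theta^\star+\xi_t)-\theta^\star$. Lemma 2 and the $1$-Lipschitz property of soft thresholding give, for all $j$,
$$|h_t(j)|\le\min\{|\theta^\star(j)|,2\tau_t\},\qquad|(\delta_t-h_t)(j)|\le|(E\delta_{t-1})(j)|.\tag{5}$$
Thus $\|\delta_t\|_2\le1+\frac14\|\delta_{t-1}\|_2\le2$, and the induction continues. The total failure probability is at most $p^{-2}+Tp^{-3}\le1/p$.

Since $\tau_t\lesssim2^{(T-t)/2}\lambda$, we have
$$\|h_t\|_2\le\min\{1,2\tau_t\sqrt s\}\lesssim2^{(T-t)/2}\lambda\sqrt{\bar s}.$$
Unroll $\|\delta_t\|_2\le\|h_t\|_2+\frac14\|\delta_{t-1}\|_2$ and use $4^{-T}\le\lambda$. This gives
$$\|\delta_{T-1}\|_2+\|\delta_T\|_2\lesssim\lambda\sqrt{\bar s}.\tag{6}$$

**Proof of (1).** Step 4 gives $\widehat\theta^{\rm d}-\theta^\star=Z+E\delta_T$, where $Z$ is the centered average of the $g_i$. Each $g_i(j)$ is a product of two sub-Gaussian variables of norm $O(1)$. Decompose
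$$R=E\delta_T=\Sigma^{-1}\Delta h_T+(\widehat S^{-1}-\Sigma^{-1})\Delta h_T+E(\delta_T-h_T).$$
By (4) and (5), $\|\Delta h_T\|_\infty\lesssim b\lambda^2$ and $\|\Delta h_T\|_2\lesssim b\lambda^2\sqrt{\bar s}$. Lemma 3 bounds the $\ell_\infty$ norm of the first term by $O(b\lambda^2\bar s^{1/2-a})$.

By (4)–(6), the other two terms have $\ell_2$ norm of order at most
$$(b\lambda)^2\lambda\sqrt{\bar s}\le b\lambda^2\min\{b,\sqrt{\bar s}\}\lesssim b\lambda^2\bar s^{1/2-a}.$$
Here we used $b\lambda\le1$, $\lambda\sqrt{\bar s}\le1$ and the second part of Lemma 3.

**Proof of (2).** By (4), $\widehat S$ is diagonally dominant with margin $D/2$ when $c$ is small. Evaluating $\widehat Sv$ at the largest coordinate of $v$ shows that $\|\widehat S^{-1}\|_\infty\le2/D$. By symmetry the same bound holds for $\|\widehat S^{-1}\|_1$. So $\|E\|_1,\|E\|_\infty\le\frac14$ for small $c$.

Unrolling (5) in these two norms gives $\|\delta_T\|_\infty\lesssim\lambda$ and $\|\delta_T\|_1\lesssim s\lambda$. Therefore
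$$\|R\|_\infty\lesssim\|\Delta\delta_T\|_\infty\le2\tau_0\min\{b\|\delta_T\|_\infty,\|\delta_T\|_1\}\lesssim\lambda^2\min\{b,s\}.$$

**Proof of Corollary 1.** Condition on $I_0,\dots,I_T$, in the event above, and put $\widehat u=\widehat S^{-1}e_j$. The variables $g_i(j)$ have bounded fourth moments. Their variance is at least $\mathbb E[(\widehat u^\top x)^2\operatorname{Var}(y\mid x)]\gtrsim1$. The Berry–Esseen theorem applies to $Z(j)$, and Chebyshev's inequality gives consistency of $\widehat V_j$. Both bounds are uniform, and $\sqrt n\,R(j)\to0$.

For the last claim, (4) and (6) show that $g_i(j)$ is within $O(b\lambda+\lambda\sqrt s)$ of $e_j^\top\Sigma^{-1}x_i\epsilon_i$ in $L^2$. ∎

### A.2 Two indistinguishable priors

Put $\mu=(\kappa+1)/2$ and $\omega=(\kappa-1)/4$. Then $[\mu-2\omega,\mu+2\omega]=[1,\kappa]$ and $\mu/\omega=\rho+\rho^{-1}$.

**Lemma 1.** *Let $q,d,m\ge2$ be powers of two with*
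$$q,d\le b/4,\qquad\log^2n\le d\le m\le\min\{s/3,p/4\}.$$
*Put $k=\lceil\log m/\log q\rceil$. Let $L\in\{1,\dots,p\}$ and $\nu,g>0$ satisfy*
$$\nu d\le\frac{2\omega}{(k+2)^2},\qquad\sqrt L\,\nu d\le\frac14,\qquad g\sqrt m\le\frac14.\tag{7}$$
*There are two priors on $\mathcal G(s,b)$ such that $\theta^\star(1)=0$ under the first and $\theta^\star(1)\gtrsim\rho^k\,\nu d\,g\sqrt m$ under the second. The resulting laws $P_0,P_1$ of the sample satisfy*
$$\mathrm{KL}(P_1\|P_0)\le\frac1L\Big(\frac4n+\frac{4m^2e^\Lambda}p\Big),\qquad\Lambda=\frac{2Ld^2}m\big(e^{4n\nu^2}-1\big)+8ng^2.\tag{8}$$

#### A.2.1 Construction

**The tree.** Take a rooted tree of depth $k$. Vertices at depths $0,\dots,k-2$ have $q$ children, and those at depth $k-1$ have $m/q^{k-1}\in[2,q]$ children. The tree has $m$ leaves and at most $2m$ vertices. Identify its vertices with coordinates, the root being coordinate $1$.

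Let $A$ be the weighted adjacency matrix in which a vertex with $q'$ children is joined to each child with weight $1/\sqrt{q'}$. Set $\Sigma_0=\mu I-\omega A$.

Each block of $A$ between consecutive levels has norm one. So $\|A\|_2$ is at most the norm of the adjacency matrix of a path on $k+1$ vertices, which is $2\cos\frac\pi{k+2}$. Since $1-\cos\frac{\pi}{k+2}\ge2/(k+2)^2$,
$$\operatorname{spec}(\Sigma_0)\subset\Big[1+\frac{4\omega}{(k+2)^2},\ \kappa-\frac{4\omega}{(k+2)^2}\Big].\tag{9}$$

The normalized indicators of the levels $0,\dots,k$ span an invariant subspace. On it, $\Sigma_0$ acts as the tridiagonal matrix $J$ with diagonal $\mu$ and off-diagonal $-\omega$. The three-term recurrence for determinants gives
$$\det J=\omega^{k+1}\frac{\rho^{-(k+2)}-\rho^{k+2}}{\rho^{-1}-\rho},\qquad(J^{-1})_{0k}=\frac{\omega^k}{\det J}\ge\frac{1-\rho^2}\omega\,\rho^{k+1}.\tag{10}$$
The Neumann series shows that $\Sigma_0^{-1}$ has non-negative entries. By invariance of the subspace, every leaf $i$ satisfies
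$$(\Sigma_0^{-1})_{1i}=\frac{(J^{-1})_{0k}}{\sqrt m},\qquad\sum_{i'\text{ leaf}}(\Sigma_0^{-1})_{ii'}=(J^{-1})_{kk}\le1.\tag{11}$$

**The hidden features.** Outside the tree, fix $m$ disjoint blocks of $\ell=\lfloor p/(2m)\rfloor\ge p/(4m)$ coordinates each. Split the leaves into $d$ groups of size $m/d$. For each $h\in[m]$, choose a coordinate $j_h$ from block $h$, and choose one leaf from every group. All choices are uniform and independent.

Let $N_h$ be the set of $d$ leaves chosen for $h$. Let $B$ be the matrix whose columns are the indicators $\mathbf 1_{N_h}$, with rows indexed by the tree. Call $B$ *admissible* if every row sum is at most $2d$. The row sum of a leaf is $\mathrm{Bin}(m,d/m)$, so admissibility fails with probability at most $me^{-d/3}$. We condition on admissibility.

Let $(x,y)$ be centered Gaussian with $\operatorname{Var}(y)=1$. On the tree and on $H=\{j_1,\dots,j_m\}$, set
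$$\Sigma=\begin{pmatrix}\Sigma_0&-\nu B\\-\nu B^\top&\mu I\end{pmatrix},\qquad\mathbb E[xy]=\begin{pmatrix}0\\g\mathbf 1\end{pmatrix}.$$
Every other coordinate has variance $\mu$ and is independent of all other variables. This is the second prior. The first prior is the same with $\nu=0$, and it has $\theta^\star(1)=0$.

**Membership in $\mathcal G(s,b)$.** A row of $\Sigma$ has at most $\max\{q+2,2d+2\}\le b$ non-zero entries. We have $\|\nu B\|_2\le\sqrt2\,\nu d$, so (7) and (9) place the spectrum in $[1,\kappa]$. The vector $\theta^\star$ is supported on at most $3m\le s$ coordinates, and $\|\theta^\star\|_2\le g\sqrt m\le\frac14$. Finally, $\sigma^2\in[1-g^2m,1]$.

**Separation.** The matrix $\mu I-\Sigma$ is entrywise non-negative and has norm less than $\mu$. Hence $\theta^\star\ge0$. The normal equations are
$$\mu\theta^\star_H=g\mathbf 1+\nu B^\top\theta^\star_{\rm tree},\qquad\Sigma_0\theta^\star_{\rm tree}=\nu B\theta^\star_H.$$
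The first gives $\theta^\star_H\ge(g/\mu)\mathbf 1$. The matrix $B$ contains $md$ ones, so the second equation, (10) and (11) give
$$\theta^\star(1)\ge\frac{\nu g}\mu\,md\,\frac{(J^{-1})_{0k}}{\sqrt m}\gtrsim\rho^k\,\nu d\,g\sqrt m.$$

#### A.2.2 Replication

Both $P_0$ and $P_1$ are mixtures. We reduce their comparison to a comparison with a single Gaussian law.

Enlarge the model to contain $L$ mutually uncorrelated copies of the tree. Join each copy to the same set $H$ through its own independent admissible matrix $B$. The set $N_h$ now consists of the $Ld$ leaves joined to $j_h$ in all copies.

List the trees and $y$ first, and the other features last. The joint covariance is
$$\begin{pmatrix}\Gamma&C\\C^\top&\mu I\end{pmatrix},\qquad\Gamma=\operatorname{diag}(\Sigma_0,\dots,\Sigma_0,1).\tag{12}$$
Column $j_h$ of $C$ is $(-\nu\mathbf 1_{N_h},g)$, and the other columns vanish. By (7), $\|C\|_2\le\sqrt{2L}\,\nu d+g\sqrt m<1$, so (12) is positive definite.

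Let $P$ be the mixture law of $n$ observations from the enlarged model, and let $Q$ be their law when $C=0$. Let $U_l$ denote all observations of tree $l$. Let $W$ denote all observations of $y$ and of the features outside the trees.

Under $P$, the pair $(U_l,W)$ has law $P_1$, and the product of its marginals is $P_0$. Hence the mutual information $I(U_l;W)$ equals $\mathrm{KL}(P_1\|P_0)$.

The law of $U=(U_1,\dots,U_L)$ does not depend on $C$. So the $U_l$ are independent under $P$, and $I(U_l;W\mid U_{<l})=I(U_l;W,U_{<l})\ge I(U_l;W)$. Also $Q=P_U\otimes Q_W$. The chain rule and Jensen's inequality give
$$L\cdot\mathrm{KL}(P_1\|P_0)\le I(U;W)\le\mathrm{KL}(P\|Q)\le\log\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^2\Big].\tag{13}$$

#### A.2.3 The second moment

Draw $C$ and $C'$ independently, *without* conditioning on admissibility. Let $\mathcal A$ be the event that all $2L$ matrices $B$ are admissible. For one draw, admissibility fails with probability at most $Lme^{-d/3}\le1/n$. Lemma 4 therefore gives
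$$\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^2\Big]\le(1-1/n)^{-2}\,\mathbb E\Big[\mathbf 1_{\mathcal A}\det\big(I-\mu^{-1}\Gamma^{-1}CC'^\top\big)^{-n}\Big].\tag{14}$$

Condition on the locations, and put $\mathcal I=\{h:j_h=j'_h\}$. Let $\Omega$ be the restriction of $\mu^{-1}\Gamma^{-1}$ to the $Lm$ leaves and $y$. Changing the signs of all tree coordinates leaves $\Gamma$ unchanged. So the determinant in (14) equals
$$\det\Big(I-\Omega\sum_{h\in\mathcal I}c_hc_h'^\top\Big),\qquad c_h=(\nu\mathbf 1_{N_h},g),\quad c'_h=(\nu\mathbf 1_{N'_h},g).$$
The matrix $\Omega$ and the vectors $c_h,c_h'$ are non-negative. Put $w=((Lm)^{-1/2}\mathbf 1,\ 1)$. By (11), $\Omega w\le w$ entrywise.

**One step.** Reveal the pairs $(N_h,N'_h)$, $h\in\mathcal I$, in increasing order. Fix $h$, and suppose that in both draws every leaf lies in at most $2d$ of the sets revealed before $h$. Let $F=\sum_{l\in\mathcal I,\,l<h}c_lc_l'^\top$. By (7),
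$$c_l'^\top w=\frac{\sqrt L\,\nu d+g\sqrt m}{\sqrt m}\le\frac1{2\sqrt m},\qquad\sum_{l\in\mathcal I,\,l<h}c_l\le(2\nu d\,\mathbf 1,\ mg)\le\frac{\sqrt m}2\,w.$$
Thus $Fw\le w/4$, and in the same way $F^\top w\le w/4$. Since $w$ is strictly positive, the series
$$Y=(I-\Omega F)^{-1}\Omega=\sum_{i\ge0}(\Omega F)^i\,\Omega$$
converges. It is non-negative, with $Yw\le2w$ and $Y^\top w\le2w$. Consequently:

- the leaf–leaf block of $Y$ has row and column sums at most $2$;
- each entry between a leaf and $y$ is at most $2/\sqrt{Lm}$;
- $Y_{yy}\le2$.

By the matrix determinant lemma, adding $c_hc_h'^\top$ to $F$ multiplies $\det(I-\Omega F)$ by $1-z_h$, where $z_h=c_h'^\top Yc_h$.

For a leaf $i$, put $v_i=\frac12\sum_{i'\in N'_h}Y_{i'i}$. Then $0\le v_i\le1$ and $\sum_iv_i\le Ld$. The three bounds on $Y$ give
$$\begin{aligned}0\le z_h&\le2\nu^2\sum_{i\in N_h}v_i+4\nu gd\sqrt{L/m}+2g^2\\&\le2\nu^2\sum_{i\in N_h}v_i+\frac{2\nu^2Ld^2}m+4g^2\ \le\ \frac12,\end{aligned}\tag{15}$$
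where the last step uses (7).

The numbers $v_i$ depend only on the past and on $N'_h$. The set $N_h$ takes one leaf independently from each group, each leaf with probability $d/m$. By convexity, $e^{uv_i}-1\le v_i(e^u-1)$ for $u\ge0$. Multiplying over the groups,
$$\mathbb E\Big[\exp\Big(4n\nu^2\sum_{i\in N_h}v_i\Big)\,\Big|\,\text{past},N'_h\Big]\le\exp\Big(\frac{Ld^2}m\big(e^{4n\nu^2}-1\big)\Big).$$
Now use (15), the inequality $(1-z)^{-n}\le e^{2nz}$ on $[0,\frac12]$, and $4n\nu^2\le e^{4n\nu^2}-1$. We obtain
$$\mathbb E\big[(1-z_h)^{-n}\mid\text{past}\big]\le e^\Lambda.\tag{16}$$

**Conclusion.** Form the running product of the factors $(1-z_h)^{-n}$. Set it to zero as soon as, in either draw, some leaf lies in more than $2d$ revealed sets. On $\mathcal A$ this never happens. By (16), the final product has conditional expectation at most $e^{\Lambda|\mathcal I|}$.

Since $|\mathcal I|\sim\mathrm{Bin}(m,1/\ell)$, the expectation on the right of (14) is at most
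$$\exp(me^\Lambda/\ell)\le\exp(4m^2e^\Lambda/p).$$
Together with (13), this proves (8) and Lemma 1. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Upper bound

Clip all estimators to $[-1,1]$, so that events of probability $O(1/p)$ are negligible. If $b\lambda\le c$, Theorem 1 gives risk $O(n^{-1/2}+\lambda^2b\bar s^{1/2-a})$. If $b\lambda>c$, then $b\gtrsim\sqrt{\bar s}$, and Lemma 3 shows that $r\asymp\lambda^2\bar s$.

It remains to prove $\mathcal M\lesssim n^{-1/2}+\lambda^2\bar s$ for every $b$. This is known [JM14, CG17], and we recall the argument. If $s\lambda^2$ exceeds a small constant, use the estimator $0$.

Otherwise let $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$. By Gaussian concentration, the following hold with probability $1-O(1/p)$:

- $\|n^{-1}\sum_i\epsilon_ix_i\|_\infty\lesssim\lambda$;
- $v^\top\widehat\Sigma v\ge\frac12\|v\|_2^2$ for all $2s$-sparse $v$;
- $u=\Sigma^{-1}e_1$ satisfies $\|\widehat\Sigma u-e_1\|_\infty\le C_2\lambda$ and $u^\top\widehat\Sigma u\le2$, for a constant $C_2=C_2(\kappa)$.

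Let $\tilde\theta$ be the least squares estimator over $s$-sparse vectors. Comparing its loss with that of $\theta^\star$, the first two properties give $\|\tilde\theta-\theta^\star\|_1\lesssim s\lambda$. Using the design alone, choose $\tilde u$ satisfying the two constraints in the third property. The estimator $\tilde\theta(1)+n^{-1}\sum_i\tilde u^\top x_i(y_i-x_i^\top\tilde\theta)$ has error
$$n^{-1}\sum_i\epsilon_i\tilde u^\top x_i+(e_1-\widehat\Sigma\tilde u)^\top(\tilde\theta-\theta^\star).$$
The first term is conditionally centered with variance at most $2/n$. The second is $O(s\lambda^2)$.

Markov's inequality turns each risk bound into a 95% interval whose length has the same order.

**The bound quoted after Theorem 2.** Replace step 4 of Algorithm 1 by two successive unthresholded Newton steps, on the two halves of $I_*$. The error is $E^2\delta_T+E\xi'+\xi''$, where $\xi',\xi''$ are the centered noises of the two steps. The first term has norm $O((b\lambda)^2)$. A coordinate of the second has variance $O(1/n)$. A coordinate of the third has variance $O((1+\mathbb E\|\xi'\|_2^2)/n)=O(p/n^2)$.

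#### A.3.2 Lower bound

Take $\Sigma=I$, $\sigma=1$ and $\theta^\star\in\{0,e_1/\sqrt n\}$. The divergence is $\frac12$, so Lemma 5 gives the term $n^{-1/2}$.

We may therefore assume that $r_*=\min\{r',p^{1/2-\eta}/n\}\ge n^{-1/2}$. This implies $n\le p^{1-2\eta}$ and $\bar s\ge n^{1/3}$. It also implies $\lambda b\bar s^{-a}\ge n^{-1/2}$, that is,
$$\log b+\tfrac12\log\log p\ge\log(1/\rho)\,\frac{\log\bar s}{\log b}.$$
Hence $\log b\gtrsim\sqrt{\log n}$.

**Parameters.** Let $c_1>0$ be a small constant. Take $q=b/4$ and the values in the table, with $q,m,d$ rounded down to powers of two. Set $g=c_1\lambda\sqrt{\bar s/m}$.

| Case | $m$ | $d$ | $\nu_0$ |
|---|---|---|---|
| (i) $b\le n^{1/10}$ | $\bar s/3$ | $b/4$ | $c_1\lambda$ |
| (ii) $b>n^{1/10}$ and $b^2\le sn^{-\eta}$ | $\min\{s,\bar sn^{\eta/4}\}/3$ | $\min\{b,\sqrt{\bar s}\}/4$ | $c_1\lambda$ |
| (iii) otherwise | $\bar s/3$ | $\min\{b,\sqrt{\bar s\log p}\}/4$ | $c_1/\sqrt n$ |

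In all cases $\bar s/6\le m\le\bar sn^{\eta/4}$, and the conditions of Lemma 1 on $q,d,m$ hold. In cases (ii) and (iii), $k=O(1)$. In case (i), the bound $\log b\gtrsim\sqrt{\log n}$ gives
$$k\le\frac{\log\bar s}{\log b-\log8}+1\le\frac{\log\bar s}{\log b}+O(1),$$
so $\rho^k\gtrsim\bar s^{-a}$. In every case $k=O(\sqrt{\log n})$ and $\rho^{-k}=n^{o(1)}$.

**Separation.** Up to constants, $\rho^k\nu_0d\,\lambda\sqrt{\bar s}$ is at least
$$\lambda^2b\bar s^{1/2-a},\qquad\lambda^2\sqrt{\bar s}\min\{b,\sqrt{\bar s}\},\qquad\lambda^2\sqrt{\bar s}\min\{b/\sqrt{\log p},\sqrt{\bar s}\}$$
in the three cases respectively. Each expression is at least $r'$ in its case. We can thus choose $\nu\in(0,\nu_0]$ such that, for a constant $c_2\in(0,1]$,
$$\rho^k\,\nu d\,\lambda\sqrt{\bar s}=c_2r_*.\tag{17}$$
The separation in Lemma 1 is then at least of order $r_*$. Set
$$X=\frac{\bar s}{n(\nu d)^2p^\eta},\qquad L=\max\{1,\lfloor X\rfloor\}\ge X/2.$$
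By (17), $\nu d\ge c_2n^{-1/2}$, so $L\le p$.

**Conditions (7).** We have $g\sqrt m\le c_1$. In case (i), $\nu d\le n^{-1/3}$. In the other cases, $\nu d\le c_1$ and $k=O(1)$. If $L>1$, then $L(\nu d)^2\le p^{-\eta}$. So (7) holds for small $c_1$.

**Bounding $\Lambda$.** We have $8ng^2\le48c_1^2\log p$ and $e^{4n\nu^2}\le p^{4c_1^2}$. Let $\Lambda_1=L(d^2/m)(e^{4n\nu^2}-1)$.

- If $L>1$, the inequality $e^u-1\le ue^u$ gives $\Lambda_1\le4(\bar s/m)p^{4c_1^2-\eta}\le1$.
- If $L=1$ in case (i) or (ii), then $d^2/m\lesssim n^{-\eta/4}$. Hence $\Lambda_1\le1$ for small $c_1$.
- If $L=1$ in case (iii), then $d^2/m\le\log p$ and $4n\nu^2\le4c_1^2$. Hence $\Lambda_1\le8c_1^2\log p$.

Thus $e^\Lambda\le p^{\eta/4}$ for small $c_1$.

**The divergence.** From (17) and $r_*\le p^{1/2-\eta}/n$, we get $\bar s\,n(\nu d)^2\le\rho^{-2k}p^{1-2\eta}$. Therefore
$$\frac{m^2e^\Lambda}{pL}\le2\Big(\frac m{\bar s}\Big)^2\bar s\,n(\nu d)^2\,p^{\eta-1}e^\Lambda\le2\rho^{-2k}p^{-\eta/4}\longrightarrow0.$$
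Lemma 1 gives $\mathrm{KL}(P_1\|P_0)\to0$, and Lemma 5 completes the proof. ∎

### A.4 Proof of Corollary 2

For $s=p$ we have $\bar s=\lambda^{-2}$. The bound (1) becomes $n^{-1/2}e^{\psi(\log b)}$, and $r$ is the minimum of this quantity and $1$, where
$$\psi(z)=z+\tfrac12\log\log p-\frac{\log(1/\rho)\log\bar s}z.$$
At $z=\log b_\star$, the last fraction equals
$$\sqrt{\log(1/\rho)\log n}+\tfrac14\log\log n+o(1).$$
Hence $\psi(\log b_\star)=\frac12\log(\log p/\log n)+o(1)=O(1)$. Moreover $\psi'\ge1$ everywhere, and $\psi'=O(1)$ for $z\ge\log b_\star$.

It follows that $e^{\psi(\log b)}$ is bounded if $b=O(b_\star)$ and tends to zero if $b=o(b_\star)$. Theorem 2 and Corollary 1 give the positive claims in part 1.

Suppose that $b/b_\star\to\infty$ along a subsequence. By monotonicity of the classes we may assume $b\le n^{1/10}$. Then $r'=r$ and $\sqrt n\,r\to\infty$. Apply Theorem 2 with a parameter $\eta'$ so small that $(1+\eta)(\frac12-\eta')>\frac12$. Both terms in the minimum are then much larger than $n^{-1/2}$.

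In part 2, $\bar s^{-a}\asymp1$. So $r$ and $r'$ both equal $n^{\min\{\alpha,\beta+\alpha/2\}-1+o(1)}$, and the same application of Theorem 2 proves the claim. ∎

### A.5 Proof of Theorem 3

The upper bound follows from (2). The lower bound $n^{-1/2}$ was proved with $\Sigma=I$, which is diagonally dominant. We may therefore assume $m=\min\{s,b\}-1\ge1$.

Choose $H$ by taking one uniform coordinate from each of $m$ disjoint blocks of size $\ell=\lfloor(p-1)/m\rfloor$ in $\{2,\dots,p\}$. Let $g=c_1\lambda$. Give each feature variance $\mu$, and give $y$ variance $1$. For $h\in H$, set
$$\operatorname{Cov}(x(1),x(h))=-g,\qquad\operatorname{Cov}(y,x(h))=g.$$
All other covariances vanish.

Since $mg\le c_1c$, for small $c_1$ this model lies in $\mathcal G(s,b)$ and has dominance margin at least $1$. The normal equations give $\theta^\star(1)\ge mg^2/\mu^2$, as in Appendix A.2.1.

Let $P$ be the mixture, and let $Q$ be the law with $g=0$. The determinant in Lemma 4 is now at least $1-2g^2|H\cap H'|$. Hence
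$$\mathbb E_Q[(dP/dQ)^2]\le\mathbb E\,e^{4ng^2|H\cap H'|}\le\exp\big(mp^{4c_1^2}/\ell\big).$$
This tends to $1$ for small $c_1$, because $m^2\le n\le p^{1/(1+\eta)}$. Lemma 5 finishes the proof. ∎

## B Technical lemmas

**Lemma 2.** *If $|\xi|\le\tau$, then $|\mathbf S_\tau(z+\xi)-z|\le\min\{|z|,2\tau\}$.*

*Proof.* By symmetry take $z\ge0$. Monotonicity gives $\mathbf S_\tau(z+\xi)\in[(z-2\tau)_+,z]$. ∎

**Lemma 3.** *Let $\Sigma$ be as in Section 2. If $\|v\|_\infty\le1$ and $\|v\|_2\le\sqrt{\bar s}$, then $\|\Sigma^{-1}v\|_\infty\lesssim\bar s^{1/2-a}$. Also $\min\{b,\sqrt{\bar s}\}\lesssim\bar s^{1/2-a}$.*

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Define polynomials $\pi_k$ by
$$1-z\pi_k(z)=\mathsf T_k\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)\Big/\mathsf T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Then $\pi_0=0$, $\deg\pi_k\le k-1$, and $|1-z\pi_k(z)|\le2\rho^k$ on $[1,\kappa]$.

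Fix $j$ and put $u_k=\pi_k(\Sigma)e_j$, so that $\|u_k-\Sigma^{-1}e_j\|_2\le2\rho^k$. The difference $u_{k+1}-u_k$ has norm at most $4\rho^k$. It is supported within distance $k$ of $j$ in the graph of $\Sigma$, hence on at most $b^k$ coordinates. Telescoping and Cauchy–Schwarz give
$$|e_j^\top\Sigma^{-1}v|\le4\Phi,\qquad\Phi=\sum_{k\ge0}\rho^k\min\{b^k,\bar s\}^{1/2}.$$
Let $k_*=\log\bar s/\log b$. The terms grow by the factor $\rho\sqrt b\ge2$ before $k_*$, and shrink by the factor $\rho$ after it. So $\Phi\lesssim\rho^{k_*}\sqrt{\bar s}=\bar s^{1/2-a}$. The term $k=2$ gives the second claim. ∎

**Lemma 4.** *Let $P_C$ be the law of $n$ independent centered Gaussian vectors with covariance $\begin{pmatrix}\Gamma&C\\C^\top&\mu I\end{pmatrix}$, where $\Gamma\succeq I$ and $\mu\ge1$. Let $Q$ be this law for $C=0$. If $\|C\|_2,\|C'\|_2<1$, then*
$$\mathbb E_Q\Big[\frac{dP_C}{dQ}\frac{dP_{C'}}{dQ}\Big]=\det\big(I-\mu^{-1}\Gamma^{-1}CC'^\top\big)^{-n}.$$

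*Proof.* After whitening under $Q$, the covariance of $P_C$ is $I+\Xi$, where
$$\Xi=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad M=\mu^{-1/2}\Gamma^{-1/2}C.$$
As $\|\Xi\|_2,\|\Xi'\|_2<1$, the matrix $(I+\Xi)^{-1}+(I+\Xi')^{-1}-I$ is positive definite. The Gaussian integral for one observation equals
$$\det\Big((I+\Xi)\big[(I+\Xi)^{-1}+(I+\Xi')^{-1}-I\big](I+\Xi')\Big)^{-1/2}=\det(I-\Xi\Xi')^{-1/2}.$$
Finally, $\Xi\Xi'=\operatorname{diag}(MM'^\top,M^\top M')$. The two blocks of $I-\Xi\Xi'$ have the same positive determinant $\det(I-MM'^\top)$. ∎

**Lemma 5.** *Suppose that $\theta^\star(1)=0$ under one prior and $\theta^\star(1)\ge\zeta$ under another, and that $\mathrm{KL}(P_1\|P_0)\le\frac12$. Then every estimator has worst-case risk at least $\zeta/8$. Every 95% confidence interval has worst-case expected length at least $0.4\,\zeta$.*

*Proof.* By Pinsker's inequality, the total variation distance is at most $\frac12$. The test that compares an estimator with $\zeta/2$ therefore errs with probability at least $\frac14$ under one of the two priors. This gives the risk bound.

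Under $P_0$, a 95% interval contains $0$ with probability at least $0.95$. It meets $[\zeta,\infty)$ with probability at least $0.95-\frac12$. So its length is at least $\zeta$ with probability at least $0.4$. ∎
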